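\documentclass[a4paper,11pt]{article}

\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\gC}{\mathfrak{g}_{\mathbb{C}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Ad}{\mathrm{Ad}}

\begin{document}

\title{Integral control of underactuated systems:\\ generic bias rejection on compact, Euclidean\\ and nilpotent groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper asks which velocity biases an underactuated vehicle on a Lie group can reject while following, at a free relative position, a reference of constant body velocity. An obvious necessary condition is that some available velocity lies on the adjoint orbit of the reference velocity. First, we prove that on compact, Euclidean and nilpotent groups and their products, for any actuators and almost every constant bias, this condition is also sufficient. Controllability is not assumed: it follows from a finiteness property of coadjoint orbits. One integral controller, which measures the relative position and undergoes finitely many resets, then converges from every initial condition, even if a small state-dependent bias is added. The same holds on any connected Lie group if the reference velocity has imaginary adjoint spectrum and a rank test succeeds at one point of its orbit. Second, on the groups listed above, we treat vehicles with unknown stable internal dynamics and unknown sensor mounting, for almost every bias and reference speed.
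\end{abstract}


\section{Introduction}\label{sec:intro}

Integral action removes the steady error caused by a constant disturbance, and it asks little of the plant. For a stable linear system a static condition settles the matter: all constant disturbances can be rejected as soon as the steady-state gain has full row rank \cite{Davison}.

On Lie groups, integral control was introduced in \cite{MaithripalaBerg,ZSL15} for fully actuated systems. Output regulation is treated in \cite{deMarco}, again with full actuation, and geometric PID designs for further mechanical systems, including nonholonomic ones, are given in \cite{MMB,Seshan}. When there are fewer inputs than dimensions, a velocity bias outside the actuated directions cannot be cancelled, and the vehicle cannot even stop. It may still be able to move with a reference as one rigid body, in the sense of the coordinated motion of \cite{SBS}.

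Zhang, Ling and Sarlette \cite{ZLS16} call this goal \emph{motion tracking}. They achieve it locally for a steered planar vehicle with misaligned velocity, and a global result for that vehicle follows in \cite{ZLS19}. They also observe in \cite{ZLS16} that some biases cannot be compensated. They leave open the general treatment of bias rejection for underactuated systems on Lie groups, and they ask when integral control can reject an output bias.

Estimating the bias is not the main difficulty, since observers exist for this \cite{Khosravian}. Even for a known bias, one must decide whether the vehicle can reach a steady motion compatible with the reference. Such a motion exists exactly when some available velocity lies on the adjoint orbit of the reference velocity. We then call the bias \emph{compensable}. Around that motion the system has undamped oscillatory modes, about which a static condition seems to say nothing, and the vehicle may start arbitrarily far away. Our two results show that the static condition is nevertheless enough. In both, the reference has a known constant body velocity and the relative position is measured.\newline
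$\bullet$ First, let the group be a product of connected compact, Euclidean and nilpotent groups. For \emph{any} actuated directions and \emph{any} reference velocity, one integral controller with resets rejects almost every compensable bias, however large, from every initial condition (Theorem 1). Rejection stays exact under small state-dependent perturbations. The key is a property of these groups that appears to be new: for almost every bias, every compatible steady motion has a controllable linearization (Proposition 2). On other connected Lie groups, for references with imaginary adjoint spectrum, a rank test decides between two cases. Either the same conclusion holds, or only a null set of biases allows exponential stabilization, even locally and with the bias known (Proposition 5).\newline
$\bullet$ Second, on the same products of groups, the controller can dispense with a model. For a vehicle with unknown stable internal dynamics and an arbitrary unknown sensor mounting, the static condition remains sufficient for almost every bias and reference speed (Theorem 2).\\

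The controller combines known ideas. It follows a virtual vehicle \cite{Egerstedt}, it uses the time invariance of the error dynamics around steady motions \cite{Silvestre}, and it runs through a list of tunings as in switching adaptive control \cite{Martensson,FuBarmish}. A controllability theorem of Ayala and Da Silva \cite{AyalaDaSilva} steers the virtual vehicle.

Section \ref{sec:static} studies the steady motions and their controllability. Section \ref{sec:integral} builds the controller, proves Theorem 1, applies it to steered vehicles and shows that its hypotheses cannot be dropped. Section \ref{sec:unknown} deals with unknown dynamics and output bias.


\section{Underactuated systems, 1:\newline steady motions and their controllability}\label{sec:static}

For comparison, take a linear system $\dot x = Ax+Bu+a$ with constant bias $a$. A steady state exists if and only if $a$ belongs to the range of $[A\;\, B]$. This involves only the zero eigenvalue of $A$. An undamped oscillator with $B=0$ has a steady state for every $a$, but never approaches it. Stabilizability is therefore a separate assumption in linear regulation. On a Lie group the role of $A$ is played by a matrix that itself changes with the bias, and this will remove the need for such an assumption.

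\subsection{Setting and a necessary condition}

Let $G$ be a connected Lie group with Lie algebra $\g$. We use matrix notation for translations on $G$. The vehicle and the reference obey
\begin{equation}\label{eq:plant}
\tfrac{d}{dt} g = g\,(a+Bu) \;\;,\qquad \tfrac{d}{dt} g_r = g_r\,\xi_r \; .
\end{equation}
Here $u\in\R^m$ is the input, $B:\R^m\to\g$ is linear with range $U$, and $\xi_r\in\g$ is constant and known. The unknown constant $a\in\g$, called the bias, includes any nominal drift. The controller measures the relative position $q=g_r^{-1}g$, which satisfies
\begin{equation}\label{eq:rel}
q^{-1}\dot q = a+Bu-\Ad_q^{-1}\xi_r \; .
\end{equation}

\noindent \textbf{Definition 1:} \emph{A trajectory achieves \emph{motion tracking} if $q(t)$ converges in $G$ and $q^{-1}\dot q\to 0$. The limit of $q$ is not prescribed.}\vspace{2mm}

Let $\Orb=\{\Ad_k\xi_r : k\in G\}$ be the adjoint orbit of $\xi_r$. Since $a+U$ is closed, passing to the limit in \eqref{eq:rel} shows that motion tracking requires
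\begin{equation}\label{eq:comp}
(a+U)\cap\Orb\neq\emptyset \; .
\end{equation}
This is the compatibility condition of \cite{SBS}. The biases satisfying it form the set $\mathcal{C}=\Orb+U$ of \emph{compensable} biases. Each $\xi\in(a+U)\cap\Orb$ gives equilibria of \eqref{eq:rel}, at which the linearization is the pair $(-\ad_\xi,B)$; see \eqref{eq:x} below. We write
$$\Orb_c=\{\xi\in\Orb \,:\, (\ad_\xi,B)\text{ is controllable}\}\;\;,\qquad \mathcal{R}=\Orb_c+U\;\subset\;\mathcal{C}\; .$$
The words ``null'' and ``almost every'' refer to Lebesgue measure, taken in charts on a manifold.

\subsection{Tame Lie algebras}

Let $\gC$ be the complexification of $\g$, and let a connected complex group with Lie algebra $\gC$ act on $\gC^*$. The coadjoint orbit of $w\in\gC^*$ has tangent space
$$\mathcal{T}_w=\{w\circ\ad_X \,:\, X\in\gC\}\; .$$

\noindent \textbf{Definition 2:} \emph{A covector $w\in\gC^*$ is \emph{conic} if $w\in\mathcal{T}_w$. We call $\g$ \emph{tame} if the conic covectors form finitely many coadjoint orbits.}\vspace{2mm}

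If $w\circ\ad_X=w$ then $w\circ e^{t\,\ad_X}=e^t w$. Hence the orbit of a conic covector is invariant under scalings.\vspace{2mm}

\noindent \textbf{Proposition 1:} \emph{Nilpotent and semisimple Lie algebras, the Lie algebras of compact groups, the Euclidean algebras $\mathfrak{se}(N)$, and finite direct sums of these are tame.}\vspace{2mm}

\noindent \emph{Proof:} A covector on a direct sum is conic exactly when its components are, so direct sums preserve tameness. On a nilpotent algebra no $\ad_X$ has eigenvalue $1$, so only $w=0$ is conic. On a semisimple algebra the Killing form identifies a conic covector with an element $Y$ such that $[Y,X]=Y$ for some $X$. Then $\ad_Y$ shifts the generalized eigenspaces of $\ad_X$ and is nilpotent. A complex semisimple Lie algebra has finitely many nilpotent orbits \cite{Kostant}, which settles this case. The Lie algebra of a compact group is the direct sum of an abelian and a semisimple algebra.

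For $\mathfrak{se}(N)$ we use the standard reduction for semidirect products \cite{Rawnsley}. Let $E_N=SO(N,\C)\ltimes\C^N$. A covector is a pair $(L,p)\in\mathfrak{so}(N,\C)^*\times\C^N$, acting by $(A,b)\mapsto L(A)+p^Tb$. We prove the following claim by induction on $N$; its case $j=1$ gives tameness.

\emph{For each integer $j\geq1$, only finitely many coadjoint orbits of $E_N$ are invariant under all the maps $(L,p)\mapsto(e^tL,e^{jt}p)$, $t\in\R$.}

The function $p^Tp$ is constant on orbits, so it vanishes on an invariant orbit. This proves the claim for $N\leq1$. Let $N\geq 2$. An invariant orbit with $p=0$ is a conic orbit of $\mathfrak{so}(N,\C)$, and there are finitely many of these. By Witt's theorem the nonzero vectors with $p^Tp=0$ form at most two orbits of $SO(N,\C)$. So it remains to fix one such $p$ and count the invariant orbits through points $(L,p)$.

A rotation $R$ sends $(L,p)$ to $(L\circ\Ad_R^{-1},Rp)$. The translations fix $p$ and add to $L$ the functionals $A\mapsto b^TAp$, $b\in\C^N$. These fill the annihilator of $\mathfrak{h}=\{A: Ap=0\}$. Thus $(L,p)$ and $(L',p)$ are on the same orbit if and only if $L|_{\mathfrak h}$ and $L'|_{\mathfrak h}$ are on the same coadjoint orbit of the stabilizer of $p$ in $SO(N,\C)$. Choose $p'$ with $p'^Tp'=0$ and $p^Tp'=1$, and let $Z$ be the orthogonal complement of $p,p'$. The stabilizer is a copy of $E_{N-2}$, with
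$$\mathfrak{h}=\mathfrak{so}(Z)\ltimes\{pz^T-zp^T : z\in Z\}\; .$$
Write $L|_{\mathfrak h}=(L_1,p_1)$ accordingly. Let $R_t$ multiply $p$ by $e^{-jt}$, multiply $p'$ by $e^{jt}$, and fix $Z$. It maps $(e^tL,e^{jt}p)$ to $(e^tL\circ\Ad_{R_t}^{-1},p)$, whose first component restricts on $\mathfrak{h}$ to $(e^tL_1,e^{(j+1)t}p_1)$. Hence the orbit of $(L_1,p_1)$ is invariant in the sense of the claim for $N-2$ and $j+1$. By induction there are finitely many such orbits. \hfill $\square$

\subsection{Controllability for almost every bias}

The next statement is the core of the paper. Its proof is a dimension count, modeled on the classical one showing that the dual of a projective variety has positive codimension.\vspace{2mm}

\noindent \textbf{Proposition 2:} \emph{Let $\g$ be tame, and let $B$ and $\xi_r$ be arbitrary. For almost every $a\in\g$, the pair $(\ad_\xi,B)$ is controllable at every $\xi\in(a+U)\cap\Orb$.}\vspace{2mm}

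\noindent \emph{Proof:} By the Hautus test, controllability fails at $\xi=a+Bu$ if and only if
\begin{equation}\label{eq:hautus}
wB=0\;\;,\qquad w\circ\ad_{a+Bu}=\lambda\, w
\end{equation}
for some $\lambda\in\C$ and some nonzero $w\in\gC^*$. For $\xi\in\Orb$ the number $\lambda$ is one of the finitely many eigenvalues of $\ad_{\xi_r}$, so we may fix it.

Suppose $\lambda=0$. The differential of
\begin{equation}\label{eq:pi}
\pi:\Orb\times\R^m\to\g\;\;,\qquad \pi(\xi,u)=\xi-Bu
\end{equation}
has range $[\xi,\g]+U$, and $w$ annihilates this range. So $a$ is a critical value of $\pi$. By Sard's theorem such values form a null set.

Suppose $\lambda\neq0$. Since $w$ is nonzero on some vector of a fixed basis, we may also fix that vector $X_0$ and normalize $w(X_0)=1$. We now drop the constraint $\xi\in\Orb$ and let $a$ and $u$ be complex. Let $\mathcal{Z}$ be the algebraic set of triples $(a,u,w)$ satisfying \eqref{eq:hautus} and $w(X_0)=1$. We claim that its projection to $a\in\gC$ lies in the zero set of a nonzero polynomial. The real zeros of such a polynomial are null in $\g$, so this will finish the proof.

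If the claim fails, some irreducible component of $\mathcal{Z}$ has Zariski dense projection. By generic smoothness, the projection is a submersion at some smooth point of that component. Hence there are holomorphic maps $a\mapsto u(a)$ and $a\mapsto w(a)$, on a nonempty open subset of $\gC$, with $(a,u(a),w(a))\in\mathcal{Z}$.

Each $w(a)$ is conic because $\lambda\neq0$. By tameness, the conic covectors are covered by countably many embedded pieces of orbits, each the zero set of a local submersion $\chi$. One of these pieces contains $w(a)$ for all $a$ in a set of positive measure. At a density point of that set the differential of $\chi\circ w$ vanishes. We work at this point. There the differential $Dw$ takes its values in $\mathcal{T}_w$.

Consider the subspace $Y=\{z\in\mathcal{T}_w : zB=0\}$. It contains $w$, and it contains the range of $Dw$ because $w(a)B\equiv0$. The elements of that range vanish on $X_0$, whereas $w(X_0)=1$. Therefore
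\begin{equation}\label{eq:count}
\dim Y\;\geq\;1+\mathrm{rank}\,Dw\; .
\end{equation}
On the other hand, take $y\in\ker Dw$. Differentiating the second equation of \eqref{eq:hautus} in the direction $y$ gives
$$w\big(\,[\,y+B\,Du(y),\,X\,]\,\big)=0\qquad\text{for all }X\in\gC\; .$$
So every $z\in\mathcal{T}_w$ vanishes on $y+B\,Du(y)$, and every $z\in Y$ vanishes on $y$. Thus $Y$ annihilates $\ker Dw$, which gives $\dim Y\leq\mathrm{rank}\,Dw$. This contradicts \eqref{eq:count}. \hfill $\square$\\

To draw the consequences we need a standard fact.\vspace{2mm}

\noindent \textbf{Lemma 1:} \emph{Let $\pi$ be a smooth map between second countable manifolds, and $\mathcal{N}$ a null subset of its domain. Almost every point of the image of $\pi$ has a preimage that is a regular point outside $\mathcal{N}$.}\vspace{2mm}

\noindent \emph{Proof:} Discard the critical values by Sard's theorem. Cover the regular points by countably many product charts in which $\pi$ is a projection. By Fubini's theorem, in each chart almost no fiber is contained in $\mathcal{N}$. \hfill $\square$\\

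\noindent \textbf{Proposition 3:} \emph{(i) For any $G$, if $\Orb_c\neq\emptyset$ then $\Orb\setminus\Orb_c$ is null in $\Orb$ and $\mathcal{C}\setminus\mathcal{R}$ is null in $\g$.\newline
(ii) If $\g$ is tame then $\mathcal{C}\setminus\mathcal{R}$ is always null, and $\Orb_c\neq\emptyset$ as soon as $[\xi,\g]+U=\g$ for one $\xi\in\Orb$.}\vspace{2mm}

\noindent \emph{Proof:} (i) Some maximal minor of the Kalman matrix is a nonzero analytic function on the connected manifold $\Orb$, so its zero set is null. Now apply Lemma 1 to \eqref{eq:pi} with $\mathcal{N}=(\Orb\setminus\Orb_c)\times\R^m$.

(ii) The first assertion follows from Proposition 2. If $[\xi,\g]+U=\g$ then \eqref{eq:pi} is a submersion somewhere. Its image $\mathcal{C}$ then has an interior point, so $\mathcal{R}\neq\emptyset$. \hfill $\square$


\section{Underactuated systems, 2: integral action on the group}\label{sec:integral}

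We now turn controllability of the linearization into global convergence under an unknown bias. Call $\xi_r$ \emph{neutral} if all eigenvalues of $\ad_{\xi_r}$ have zero real part. On compact, nilpotent and Euclidean groups and their products, every reference is neutral. Indeed, $\ad_{\xi_r}$ is then block triangular with skew-symmetric diagonal blocks in a suitable basis.

We also allow an unknown state-dependent bias, replacing \eqref{eq:rel} by
\begin{equation}\label{eq:relD}
q^{-1}\dot q = a+Bu+\Delta(q,u)-\Ad_q^{-1}\xi_r \; .
\end{equation}
The map $\Delta$ is of class $C^1$. We write $\Vert\Delta\Vert$ for the supremum of the norms of $\Delta$, of $\partial_u\Delta$, and of the derivatives of $\Delta$ along a fixed basis of left-invariant vector fields.

\subsection{Design of the integrator}

Fix $\bar\xi\in\Orb$. The controller simulates a virtual vehicle, whose position $h$ relative to the reference obeys
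\begin{equation}\label{eq:virtual}
h^{-1}\dot h=\bar\xi+\nu-\Ad_h^{-1}\xi_r \; .
\end{equation}
This vehicle has no bias, and its input $\nu\in\g$ may point in any direction. However, $\nu$ must be small if the real vehicle is to keep up.\vspace{2mm}

\noindent \textbf{Lemma 2:} \emph{Let $\xi_r$ be neutral. For every $\varepsilon>0$ and every $h(0)$, there are a finite time $\tau$ and a measurable $\nu$, with $|\nu|\leq\varepsilon$ and $\nu=0$ after time $\tau$, such that $h$ is constant after time $\tau$.}\vspace{2mm}

\noindent \emph{Proof:} We use the following result \cite[Theorem 3.11 of the arXiv version]{AyalaDaSilva}. Take a connected Lie group whose connected semisimple subgroups all have finite center. Consider a system on it with right-invariant control fields, inputs restricted to a compact convex neighborhood of $0$, and a drift whose flow consists of automorphisms. Suppose that the derivation generating this flow has only eigenvalues with zero real part, and that the identity is interior to the set reachable from it at some time $\tau_0>0$. Then any point can be steered to any other.

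Choose $k$ with $\Ad_k\bar\xi=\xi_r$. The element $y=\Ad_{h^{-1}k}$ of the adjoint group satisfies
$$\dot y=y\,\ad_{\bar\xi}-\ad_{\bar\xi}\,y-\ad_\nu\,y\; .$$
The adjoint group is a matrix group, so the condition on centers holds. The drift flow is conjugation by $e^{-t\,\ad_{\bar\xi}}$, and the spectral condition holds by neutrality. For small $X\in\g$, the path $y=e^{t\,\ad_X}$, $0\leq t\leq1$, is produced by the small input $\nu=e^{t\,\ad_X}\bar\xi-\bar\xi-X$, which gives the interior condition. So we can reach $y(\tau)=I$. Then $\Ad_h^{-1}\xi_r=\bar\xi$, and $h$ is an equilibrium of \eqref{eq:virtual} for $\nu=0$. \hfill $\square$\\

On a compact group the maneuver is explicit: write $h(0)\exp X=k$ and take $\nu(t)=e^{-t\,\ad_{\bar\xi}}X/\tau$ with $\tau$ large.

The controller starts the virtual vehicle at the measured position, $h(0)=q(0)$. It drives it by a maneuver from Lemma 2 and applies
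\begin{equation}\label{eq:ctrl}
u=\bar u-Kx\;\;,\qquad x=\log(h^{-1}q)\; .
\end{equation}
This is integral action with an integrator that lives in the group. Indeed, if $\xi=g^{-1}\dot g$ is the actual velocity, then $g_I=h^{-1}q$ starts at the identity and satisfies $\dot g_I=g_I\,\xi-(\bar\xi+\nu)\,g_I$. On an abelian group this says that $x=\int(\xi-\bar\xi-\nu)\,dt$. On $SE(2)$ with $\nu=0$, the angular part of $x$ is the integrator $\omega_I$ of \cite{ZLS16}.

Let $\bar a=\bar\xi-B\bar u$ be the bias for which $\bar u$ produces the velocity $\bar\xi$. Let $M(x)$ be the inverse of $\int_0^1e^{-t\,\ad_x}dt$. The equation of $g_I$ becomes
\begin{eqnarray}
\label{eq:x} \dot x \;=\; f(x,\beta,\nu) & := & M(x)\left[\,\beta+\bar\xi-BKx-e^{-\ad_x}(\bar\xi+\nu)\,\right] ,\\
\nonumber \text{with}\quad \beta & = & a-\bar a+\Delta(h\exp x,\,\bar u-Kx)\; .
\end{eqnarray}
We have $f(0,\beta,\nu)=\beta-\nu$ and $\partial_xf(0,0,0)=-\ad_{\bar\xi}-BK$. The position $h$ enters only through $\Delta$. This is why a local estimate on $x$ will be valid on the whole group.

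A \emph{tuning} is a pair $(\bar\xi,\bar u)\in\Orb_c\times\R^m$ together with the following choices.
\begin{itemize}
\item[1.] By controllability, choose $K$ with $-\ad_{\bar\xi}-BK$ Hurwitz. Choose $\gamma>0$ and an inner product on $\g$, with norm $|\cdot|$, such that $\langle y,(-\ad_{\bar\xi}-BK)y\rangle\leq-3\gamma|y|^2$ for all $y$.
\item[2.] Choose $r>0$ such that $\exp$ is a diffeomorphism near $\{|x|\leq r\}$ and such that, whenever $|x|,|\beta|,|\nu|\leq r$,
\begin{equation}\label{eq:contr}
\langle y,\partial_xf(x,\beta,\nu)\,y\rangle\leq-2\gamma|y|^2\;\text{ for all }y\;\;,\qquad |M(x)-I|\leq\tfrac12\; .
\end{equation}
\item[3.] Choose $\rho\in(0,r]$ such that $|f(x,0,0)|\leq r/8$ for $|x|\leq\rho$. Use the bound $\varepsilon=\tfrac12\min(\gamma\rho,r)$ in Lemma 2.
\end{itemize}

\noindent \textbf{Proposition 4:} \emph{Let $\xi_r$ be neutral. For each tuning there is $\delta>0$ such that the following holds for \eqref{eq:relD}--\eqref{eq:ctrl}, for every $\Delta$ with $\Vert\Delta\Vert\leq\delta$ and every $q(0)$.\newline
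(i) If $|a-\bar a|<\varepsilon$, then $|x(t)|<\rho$ for all $t\geq0$.\newline
(ii) Whatever the value of $a$, if $|x(t)|<\rho$ for all $t\geq0$ then motion tracking is achieved, with $q^{-1}\dot q=O(e^{-\gamma t})$.}\vspace{2mm}

\noindent \emph{Proof:} Take $\delta$ small enough that $|\Delta|\leq\min(\varepsilon,r/12)$ everywhere.

(i) Here $|\beta|\leq2\varepsilon\leq r$ and $|\nu|\leq\varepsilon$. Integrating \eqref{eq:contr} along the segment from $0$ to $x$, with $\beta$ and $\nu$ frozen, gives
$$\langle x,\dot x\rangle\;\leq\;-2\gamma|x|^2+|x|\,|\beta-\nu|\;\leq\;-2\gamma|x|\left(|x|-\tfrac34\rho\right).$$
Since $x(0)=0$, we have $|x|\leq\tfrac34\rho$ at all times.

(ii) Consider the times after $\tau$, when $\nu=0$ and $h$ is constant. Put $\beta_0=a-\bar a$. Since $\dot x=f(x,0,0)+M(x)(\beta_0+\Delta)$, we have
$$\tfrac{d}{dt}\langle\beta_0,x\rangle\;\geq\;|\beta_0|\left(\tfrac12|\beta_0|-\tfrac r8-\tfrac32\cdot\tfrac r{12}\right)\;=\;\tfrac12|\beta_0|\left(|\beta_0|-\tfrac r2\right).$$
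As $x$ is bounded, this forces $|\beta_0|\leq r/2$. Hence $|\beta|\leq r$ and \eqref{eq:contr} applies.

Equation \eqref{eq:x} is now autonomous, with Jacobian $J=\partial_xf+M(x)\,\partial_x\beta$. The last term is bounded by a constant times $\Vert\Delta\Vert$. The constant does not depend on $h$, because $\Vert\Delta\Vert$ uses left-invariant derivatives. After reducing $\delta$ we thus have $\langle y,Jy\rangle\leq-\gamma|y|^2$. From $\ddot x=J\dot x$ we get $|\dot x(t)|\leq|\dot x(\tau)|\,e^{-\gamma(t-\tau)}$. So $q=h\exp x$ converges, and $q^{-1}\dot q=M(x)^{-1}\dot x=O(e^{-\gamma t})$. \hfill $\square$

\subsection{Global convergence for an arbitrary bias}

By Proposition 4(ii), a tuning can fail in only one way: its integrator winds up to $|x|=\rho$. The controller can observe this event, which suggests the following rule.

Every point of $\mathcal{R}$ is the center $\bar a$ of the ball $\{|a-\bar a|<\varepsilon\}$ of some tuning. Countably many of these open balls cover $\mathcal{R}$, and we arrange their tunings in a sequence. The controller starts with the first one. \emph{Whenever $|x|$ reaches $\rho$, it passes to the next tuning, resets the integrator by setting $h=q$, and starts a new maneuver.} (If $\mathcal{R}$ is empty we simply put $u=0$.) This controller depends only on $G$, $B$ and $\xi_r$, and it measures only $q$.\vspace{2mm}

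\noindent \textbf{Theorem 1:} \emph{Let $G$ be a finite product of connected compact groups, connected nilpotent groups and Euclidean groups $SE(N)$, and let $B$ and $\xi_r$ be arbitrary. For almost every $a\in\g$ the following are equivalent.
\begin{itemize}
\item[(a)] The affine space $a+U$ meets the adjoint orbit of $\xi_r$.
\item[(b)] Some input achieves motion tracking for \eqref{eq:rel} from some initial condition.
\item[(c)] There is $\delta>0$ such that, whenever $\Vert\Delta\Vert\leq\delta$, the above controller achieves motion tracking for \eqref{eq:relD} from every initial condition, with $q^{-1}\dot q$ decaying exponentially. The number of resets, the input and the inverse of the decay rate have bounds independent of $q(0)$ and $\Delta$.
\end{itemize}
The same holds on any connected Lie group, provided that $\xi_r$ is neutral and that either $\g$ is tame or $(\ad_\xi,B)$ is controllable for at least one $\xi\in\Orb$.}\vspace{2mm}

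\noindent \emph{Proof:} By Proposition 1 it suffices to prove the last sentence. Clearly (c) implies (b), and (b) implies (a) by \eqref{eq:comp}. By Proposition 3, almost every $a$ satisfying (a) belongs to $\mathcal{R}$. We prove (c) for every $a\in\mathcal{R}$.

Let $a$ lie in the ball of the $j$-th tuning. Let $\delta$ be the smallest of the constants that Proposition 4 assigns to the first $j$ tunings. If the controller reaches tuning $j$, it never leaves it, by part (i). So there are at most $j-1$ resets. After the last one, $|x|<\rho$ holds forever for the tuning then in use, and part (ii) gives motion tracking. Only the first $j$ tunings are involved, which gives the uniform bounds on the input and the rate. \hfill $\square$\\

\emph{Nota Bene:} The maneuver need not depend continuously on $q(0)$, so the topological obstructions to global stabilization do not apply. Its duration is not bounded uniformly in $q(0)$ in general. If the bias is known to lie in a compact subset of $\mathcal{R}$, a finite list of tunings suffices. If it lies in the ball of the first tuning, there is no reset. Since the input stays bounded, $\Delta$ also covers small errors in $B$.

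The theorem also gives the number of actuators needed on a tame group with a neutral reference. If $m<\dim\ker\ad_{\xi_r}$, then $\dim\Orb+m<\dim\g$ and $\mathcal{C}$ is null. If $U$ is any complement of $[\xi_r,\g]$, then $\mathcal{C}$ has interior points. So $\dim\ker\ad_{\xi_r}$ inputs are necessary and sufficient to reject a set of biases of positive measure.

\subsection{Example: steering in the plane and in space}

On $SE(2)$ write $\xi=(\omega,v)$, with $\omega$ actuated and $v$ unknown. Let the reference turn at rate $\omega_0\neq0$. Then $\Orb=\{\omega=\omega_0\}$, so every bias is compensable, and the Kalman test gives $\mathcal{R}=\{v\neq0\}$. Thus every nonzero speed and every misalignment are rejected. A vehicle with $v=0$ cannot reach the center of rotation, so the word ``almost'' is needed in Theorem 1. For $\omega_0=0$ the set $\mathcal{C}=\{|v|=|v_r|\}$ is null, which is the obstruction noticed in \cite{ZLS16}.

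On $SE(3)$ let the reference be a screw motion with rotation rate $\omega_0>0$ and speed $v_0$ along its axis. Then
$$\Orb=\{(\omega,v)\,:\,|\omega|=\omega_0\,,\;\;\omega^Tv=\omega_0v_0\}$$
has dimension four, so at least two inputs are needed. Up to a null set, Theorem 1 gives the rejected biases by inspection.
\begin{itemize}
\item If the three rotation rates are actuated, they are the velocities $v$ with $|v|>|v_0|$.
\item If only the pitch and yaw rates $\omega_2,\omega_3$ are actuated, they are the $(\omega_1,v)$ with
$$(\omega_0v_0-\omega_1v_1)^2\;<\;(\omega_0^2-\omega_1^2)\,(v_2^2+v_3^2)\; .$$
\item If only the roll rate $\omega_1$ and the forward speed $v_1$ are actuated, they are the biases with $\omega_2^2+\omega_3^2<\omega_0^2$.
\end{itemize}
In the last case the unbiased vehicle could only slide along a line and spin around it. It is the bias that makes it controllable.

\subsection{Role of the hypotheses}

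If $\g$ is not tame, the static condition can be insufficient for every bias. Take two planar vehicles that share one heading $\theta$, so that $G=SO(2)\ltimes\C^2$ and $\dot p_j=e^{i\theta}v_j$ for $j=1,2$, with $\dot\theta$ actuated. Let the reference rotate about the origin at rate $\omega_0\neq0$. It is neutral, and $\Orb=\{\omega=\omega_0\}$, so every bias is compensable. Motion tracking requires both $e^{-i\omega_0t}p_j$ to converge. But $v_2p_1-v_1p_2$ is constant, and so are $p_1,p_2$ if $v_1=v_2=0$. Hence no bias can be rejected from every initial condition.

Neutrality cannot be dropped either. Take the tame group $SL(2,\R)$ with $\xi_r=\mathrm{diag}(1,-1)$ and $U=\R\xi_r$. The biases with off-diagonal entries $a_{12},a_{21}>0$ and $a_{12}a_{21}<1$ form an open set. They are compensable, and every $\xi\in(a+U)\cap\Orb$ has diagonal entries $\pm\sqrt{1-a_{12}a_{21}}$, so that $\xi+I$ has positive entries. The equation $\dot q=q(a+u\xi_r)-\xi_rq$ keeps the entries of $q$ nonnegative if $q(0)=I$. Under motion tracking the limit would satisfy $q\xi=\xi_rq$ for such a $\xi$. Its second row $y$ would be nonzero and nonnegative with $y(\xi+I)=0$, which is impossible.

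Finally, on any group, almost no bias outside $\mathcal{R}$ allows exponential stabilization. Say that a bias $a$ is \emph{exponentially rejectable} if there are $\bar q$ with $\Ad_{\bar q}^{-1}\xi_r\in a+U$ and constants $C,\gamma>0$ with the following property. For every small $x_0$, some piecewise continuous input gives a solution $q=\bar q\exp x$ of \eqref{eq:rel} with $x(0)=x_0$ and $|\dot x(t)|\leq C|x_0|e^{-\gamma t}$. The input may depend on $a$. Every bias in $\mathcal{R}$ has this property, by linear feedback.\vspace{2mm}

\noindent \textbf{Proposition 5:} \emph{Let $G$ be any connected Lie group and $\xi_r$ neutral. Almost every exponentially rejectable bias belongs to $\mathcal{R}$. In particular, if $\Orb_c=\emptyset$ then these biases form a null set.}\vspace{2mm}

\noindent \emph{Proof:} Let $a$ be exponentially rejectable and a regular value of \eqref{eq:pi}. Suppose that controllability fails at $\xi=\Ad_{\bar q}^{-1}\xi_r$. Then \eqref{eq:hautus} holds for some $w\neq 0$, with $\lambda$ imaginary by neutrality and $\lambda\neq0$ by regularity. Along the given solutions, $x$ and $\dot x$ are $O(|x_0|)$. Applying $w$ to $M(x)^{-1}\dot x=a+Bu-e^{-\ad_x}\xi$ gives
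$$\tfrac{d}{dt}w(x)=-\lambda\,w(x)+O(|x_0|^2)\; .$$
So $|w(\dot x(t))|=|\lambda\,w(x_0)|+O(|x_0|^2)$ for each fixed $t$. Let $x_0$ tend to $0$ along a direction $X$ with $w(X)\neq0$. We obtain $|\lambda\,w(X)|\leq C\,|w|\,|X|\,e^{-\gamma t}$ for all $t$, a contradiction. \hfill $\square$


\section{Unknown dynamics and output bias}\label{sec:unknown}

Consider now a vehicle with an internal state $s$, which may contain velocities and actuator states:
\begin{equation}\label{eq:dyn}
\tfrac{d}{dt}g=g\,\big(a+H(s,u)\big)\;\;,\qquad \tfrac{d}{dt}s=F(s,u)\; .
\end{equation}
The input is restricted to a known nonempty open set $\mathcal{U}\subset\R^m$. The smooth maps $F,H$ and the dimension of the vector $s$ are unknown. We call the vehicle \emph{stable} if
\begin{itemize}
\item every solution $s(t)$ is bounded, for every measurable input with values in $\mathcal{U}$;
\item for each constant $u\in\mathcal{U}$, all solutions converge to one equilibrium $\sigma(u)$, at which $\partial_sF$ is Hurwitz.
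\end{itemize}
We also allow an output bias: the sensor returns $qk$ instead of $q$, where $k\in G$ is an unknown constant mounting error.

The map $\sigma$ is smooth by the implicit function theorem. Let $\bar H(u)=H(\sigma(u),u)$, and let
$$T_u(\lambda)=\partial_uH+\partial_sH\,(\lambda I-\partial_sF)^{-1}\partial_uF$$
be the transfer matrix at $(\sigma(u),u)$, so that $T_u(0)=D\bar H(u)$. If $u(t)\to u_\infty\in\mathcal{U}$, then $s(t)\to\sigma(u_\infty)$, because $s$ is bounded and that equilibrium is globally asymptotically stable \cite{Sontag}. We write the reference velocity as $c\,\xi_r$, with a speed $c>0$. Motion tracking with an input that converges in $\mathcal{U}$ therefore requires
\begin{equation}\label{eq:trim}
a+\bar H(u)\in c\,\Orb\qquad\text{for some }u\in\mathcal{U}\; .
\end{equation}

We keep the feedback \eqref{eq:virtual}--\eqref{eq:ctrl}, with $c\,\xi_r$ in place of $\xi_r$ and the sensor output in place of $q$. The resets are managed differently, using a fixed norm on $\g$.
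\begin{itemize}
\item[1.] A tuning now consists of $(\bar\xi,\bar u,K)$ from a countable dense subset of $c\,\Orb\times\mathcal{U}\times\R^{m\times\dim\g}$, and of positive rationals $\rho,\varepsilon$. We keep those for which $\exp$ is a diffeomorphism near $\{|x|\leq\rho\}$ and $\bar u-Kx\in\mathcal{U}$ on this ball. We list them so that each occurs infinitely often.
\item[2.] Stage $j$ uses the $j$-th tuning. It holds $u=\bar u$ for $j$ units of time, then resets the integrator and applies the feedback. Let $t_1$ be the time at which its maneuver ends.
\item[3.] The stage stops if $|x|$ reaches $\rho$. It also stops if, for some integer $l\geq0$, the quantity $|x(t)-x(t_1+l)|$ reaches $j/(1+l)^2$ during $[t_1+l,\,t_1+l+1]$.
\end{itemize}
This controller depends only on $G$, $\mathcal{U}$ and $c\,\xi_r$.\vspace{2mm}

\noindent \textbf{Theorem 2:} \emph{Let $\g$ be tame, $\xi_r$ neutral and the vehicle \eqref{eq:dyn} stable. For almost every $(a,c)$ satisfying \eqref{eq:trim}, this controller achieves motion tracking with an input converging in $\mathcal{U}$, from every initial state and for every mounting error $k$. If for each $u$ the range of $T_u(\lambda)$ is the same for all $\lambda\in i\R$, then the conclusion holds for every $c$ and almost every $a$ satisfying \eqref{eq:trim}.}\vspace{2mm}

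\noindent \emph{Proof:} Call $(c,\eta,u)\in(0,\infty)\times\Orb\times\mathcal{U}$ \emph{nonresonant} if
\begin{equation}\label{eq:nonres}
\big[\;\lambda I+\ad_\eta\;\;\;\;T_u(c\lambda)\;\big]
\end{equation}
has full row rank for every eigenvalue $\lambda$ of $-\ad_{\xi_r}$.

\emph{Step 1: a nonresonant steady motion exists.} The map $(c,\eta,u)\mapsto(c\eta-\bar H(u),\,c)$ has as its image the pairs $(a,c)$ satisfying \eqref{eq:trim}. It is regular exactly where $[\eta,\g]+\mathrm{range}\,T_u(0)=\g$. Let $\mathcal{N}$ be the set of regular points that are resonant. Fix $u$ for which some regular point exists. By Proposition 3 with $B=T_u(0)$, the pair $(\ad_\eta,T_u(0))$ is controllable for almost every $\eta$. For such $\eta$ the matrices \eqref{eq:nonres} are rational in $c$ and have full rank at $c=0$. So they have full rank for all but finitely many $c$. By Fubini's theorem $\mathcal{N}$ is null. Lemma 1 then provides, for almost every $(a,c)$ satisfying \eqref{eq:trim}, a nonresonant $(c,\eta_*,u_*)$ with $a+\bar H(u_*)=c\eta_*$. Under the additional range condition, the rank of \eqref{eq:nonres} does not depend on $c$, and the same argument applies with $c$ fixed.

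The sensor position $gk$ obeys \eqref{eq:dyn} with $a+H$ replaced by $\Ad_k^{-1}(a+H)$. This change preserves the existence of a nonresonant steady motion, and $qk$ achieves motion tracking if and only if $q$ does. So we may take $k$ to be the identity.

\emph{Step 2: a stabilizing gain exists.} Put $A=-\ad_{c\eta_*}$, $\tilde s=s-\sigma(u_*)$ and $\tilde u=u-u_*$. For $\bar\xi=c\eta_*$ and $\nu=0$, the linearized equations are
$$\dot x=Ax+\partial_sH\,\tilde s+\partial_uH\,\tilde u\;\;,\qquad \dot{\tilde s}=\partial_sF\,\tilde s+\partial_uF\,\tilde u\; .$$
The spectra of $A$ and $\partial_sF$ are disjoint, so $A\Pi-\Pi\,\partial_sF=\partial_sH$ has a solution $\Pi$. Then $z=x+\Pi\tilde s$ satisfies $\dot z=Az+\tilde B\tilde u$, with $\tilde B=\partial_uH+\Pi\,\partial_uF$. If $wA=c\lambda w$ then $w\tilde B=w\,T_{u_*}(c\lambda)$. Nonresonance thus says that $(A,\tilde B)$ is controllable.

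Since $A$ has imaginary spectrum, the positive definite solution of $A^TP+PA-P\tilde B\tilde B^TP+\mu I=0$ tends to $0$ as $\mu\downarrow0$ \cite{Lin}. With $K_*=\tilde B^TP$ and $\tilde u=-K_*x$ we get
$$\tfrac{d}{dt}\,z^TPz\;=\;-\mu|z|^2+|K_*z+\tilde u|^2-|\tilde u|^2\;=\;-\mu|z|^2+|K_*\Pi\tilde s|^2-|\tilde u|^2\; .$$
As $\partial_sF$ is Hurwitz, there are $Q>0$ and $\alpha>0$, independent of $\mu$, with $\tfrac{d}{dt}\tilde s^TQ\tilde s\leq-\alpha|\tilde s|^2+|\tilde u|^2$. Take $\mu$ so small that $|K_*\Pi|^2<\alpha$. Then $z^TPz+\tilde s^TQ\tilde s$ is a strict Lyapunov function for the linearized closed loop.

\emph{Step 3: there is a last stage.} The nonlinear closed loop in $(x,\tilde s)$ does not involve $h$, and it depends smoothly on $(\bar\xi,\bar u,K,\nu)$. At $(c\eta_*,u_*,K_*,0)$ it has the origin as an equilibrium. Fix a rational $\rho$ that is admissible for all nearby parameters. Use the inner product given by the Lyapunov function of Step 2. There are $\gamma>0$ and a small closed ball $\mathcal{B}$ around the origin on which $|x|<\rho$ and on which, for all nearby parameters, the Jacobian satisfies $\langle y,Jy\rangle\leq-\gamma\langle y,y\rangle$.

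Choose a listed tuning with this $\rho$, with $(\bar\xi,\bar u,K)$ close to $(c\eta_*,u_*,K_*)$ and with $\varepsilon$ small. The vector field at the origin is then so small that $\mathcal{B}$ is forward invariant, as in Proposition 4(i). We can also ensure that $(0,\sigma(\bar u)-\sigma(u_*))$ is interior to $\mathcal{B}$. If the feedback of such a stage starts in $\mathcal{B}$, then $|x|<\rho$ throughout. As in Proposition 4(ii), $|\dot x(t)|\leq Ce^{-\gamma(t-t_1)}$ for $t\geq t_1$, with $C$ independent of the stage.

Suppose that there were infinitely many stages. Their durations add up to infinity, and $s(t)$ is bounded by stability. Under $u=\bar u$, the equilibrium $\sigma(\bar u)$ attracts bounded sets uniformly. So every late enough stage $j$ with the chosen tuning starts its feedback in $\mathcal{B}$. For large $j$ we also have $Ce^{-\gamma l}<j/(1+l)^2$ for all $l$. Such a stage never stops, a contradiction.

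\emph{Step 4: the last stage converges.} Whatever its tuning, $x$ converges, because the thresholds $j/(1+l)^2$ are summable in $l$. So $q$ converges, $u$ converges in $\mathcal{U}$, and hence $s$ converges. Then $q^{-1}\dot q$ has a limit, which must be $0$ since $q$ converges. \hfill $\square$\\

\noindent \emph{Remark:} The range condition holds for \eqref{eq:plant} with $B$ entirely unknown. It also holds for the underactuated version $\dot\xi=b\,\xi+Bu+u_B$ of the second-order model in \cite{ZLS16}, which is stable for $b<0$ and $\mathcal{U}$ bounded. There a constant force bias $u_B$ corresponds to $a=-u_B/b$ and $s=\xi-a$, and $T_u(\lambda)=B/(\lambda-b)$.


\section{Concluding remarks}

On compact, Euclidean and nilpotent groups, and for references of constant body velocity, the question of \cite{ZLS16} has a simple answer. Up to a null set, a constant velocity bias can be rejected exactly when a compatible steady motion exists. One integral controller with resets rejects almost all of these biases from every initial condition, whatever the actuators. Two facts explain this. Controllability of the oscillatory modes is automatic, because there are only finitely many conic coadjoint orbits. Invariance then lets a local integrator carry the vehicle across the whole group. A variant of the controller handles an arbitrary sensor mounting error and, for almost every reference speed, unknown stable dynamics.

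These are results on what can be achieved, and we have not addressed performance. The search through tunings is blind and its transient can be long; in practice an observer could indicate which tuning to try. The last stopping test of Section \ref{sec:unknown} assumes noise-free measurements.

Two questions remain open. One is whether a smooth controller without resets can reject the same biases from almost every initial condition. The other concerns references that are not neutral. Proposition 2 still applies to them on tame groups, but the example on $SL(2,\R)$ shows that global convergence then needs a further condition.

\end{document}
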